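\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\Tb}{\overline{T_1}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}
\title{A One-Slot Drift Proves the $[O(1/V),O(V)]$ Tradeoff of Max-Weight Under Markov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Huang and Neely that the Max-Weight algorithm has an $[O(1/V),O(V)]$ utility-delay tradeoff when the network state is a countable Markov chain. The original proof combines strong duality with a Lyapunov drift over a random number of slots. We instead add one explicit term to the quadratic Lyapunov function. The new function is nonnegative and satisfies a drift inequality over a single slot. Summing that inequality gives both the utility bound and the backlog bound, from every initial state, with the original constants or better. Strong duality is not used, and follows as a corollary.
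\end{abstract}

\begin{IEEEkeywords}
Queueing, Max-Weight, Lyapunov drift, Markov chains, Stochastic network optimization
\end{IEEEkeywords}

\section{Introduction}
In this paper, we simplify the analysis of the Quadratic Lyapunov function based Algorithm (QLA, or Max-Weight) \cite{GNT} for the following problem. A queueing network is driven by a Markov chain. In each slot a controller sees the state of the chain and picks an action, which determines a cost, the arrivals and the service. The controller wants the smallest average cost compatible with a finite average backlog. QLA has one parameter $V$ and needs no knowledge of the law of the chain.

For i.i.d.\ states, a one-slot drift inequality shows that QLA has cost within $O(1/V)$ of the optimum and backlog $O(V)$ \cite{GNT}. For Markov states, the backlog is correlated with the current state and that argument fails. Waiting a fixed number of slots for the chain to mix, as in \cite{Neely-stab}, leaves an additional error, which typically costs a factor $\log V$.

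Huang and Neely \cite[Theorem 2]{HN} removed this loss. They first prove strong duality, using a convexified problem, Carath\'eodory's theorem and a separating hyperplane. They then bound the drift between successive visits to a fixed state. Finally they convert from renewal cycles back to slots, by a law of large numbers for the cost and by a separate interpolation for the backlog, with a further argument for other initial states. The textbook version \cite[Sec.~4.9]{Neely-book}, for finite chains, also uses a drift over renewal cycles. It compares QLA with an optimal stationary policy, whose existence is a separate theorem.

We prove the full theorem of \cite{HN} by a drift over one slot. There are three points.
\begin{itemize}
\item One added term makes the Lyapunov function decrease in expectation by at least the current penalty, except when the chain is in one fixed state. The function stays nonnegative, so its drift telescopes as in the i.i.d.\ case. No conversion between cycles and slots is needed.
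\item Counting the backlog as part of the penalty makes the two performance bounds cases of one inequality.
\item Only weak duality is needed, and it follows directly from the queue update.
\end{itemize}
The only outside results used are two textbook identities for Markov chains, (\ref{eq:ergodic}) and (\ref{eq:cycle}).

The use of per-state dual functions, and the estimate of their sum along an excursion with the backlog frozen, come from \cite{HN}. Correcting a Lyapunov function by an expected sum of future terms is also an old idea. It is the perturbed Lyapunov function method, applied to queue stability by Buche and Kushner \cite{BK}, and the Poisson equation method of stochastic approximation \cite{BMP}. It has been used for Markov-modulated queues \cite{FF,GHH,HG} and for mirror descent \cite{BS}. Our added term is a variant of the hitting-time solution of Poisson's equation (see \cite{GI}). What we contribute is its particular form. It is uncentered, and it carries increasing weights that both absorb the movement of the queues and complete a square. As a result there is no remainder or terminal term to estimate, even for an infinite chain.

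Sections \ref{sec:notation} and \ref{sec:model} give the notation and the model. Section \ref{sec:qla} recalls QLA and bounds the dual function. Section \ref{sec:perf} proves the theorem, and Appendix A deduces strong duality from it.

\section{Notations}\label{sec:notation}
Bold letters are column vectors in $\mathbb{R}^r$, and $\succeq$ is the entrywise order. We write $\|\bv\gamma\|$ for the Euclidean norm and $|\bv\gamma|=\sum_j|\gamma_j|$. The indicator of an event is $1\{\cdot\}$, and $\E_s$ is expectation for the network state chain started at $s$. Empty sums are zero.

\section{System Model}\label{sec:model}
The model is that of \cite{HN}, with $r$ queues and slots $t=0,1,\ldots$

\subsection{Network State}
The state $S(t)$ is an irreducible Markov chain on a finite or countable set $\mathcal S$, with stationary distribution $\bv\pi$. It is unaffected by the controller, and $S(0)$ is an arbitrary fixed state. Aperiodicity is assumed in \cite{HN}, but we do not need it. For every bounded $\phi:\mathcal S\to\mathbb R$, the ergodic theorem \cite[Theorem 1.10.2]{Norris} and bounded convergence give
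\begin{equation}
\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E\,\phi(S(t))=\sum_s\pi_s\phi(s).\label{eq:ergodic}
\end{equation}

\subsection{The Cost, Traffic, and Service}
In state $s$ the controller picks an action $x$ from a set $\mathcal X^{(s)}$. This produces a cost $f(s,x)$, arrivals $A_j(s,x)$ and service $\mu_j(s,x)$ at each queue $j$. All these numbers lie in $[0,\delta]$, where $\delta$ is the constant $\delta_{max}$ of \cite{HN}.\footnote{Reward problems, in which $f\in[-\delta,0]$, are covered by adding $\delta$ to $f$. This changes neither the decisions of QLA nor its distance from the optimal cost.} Their values in slot $t$ are written $f(t)$, $\bv A(t)$ and $\bv\mu(t)$. Put $B=\sqrt r\,\delta$, so that $\|\bv A-\bv\mu\|\le B$.

The slackness assumption is that there are $\eta>0$ and, for each $s$, finitely many actions $x_k^{(s)}\in\mathcal X^{(s)}$ with probabilities $\vartheta_k^{(s)}$ summing to one, such that for all $j$
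\begin{equation}
\sum_s\pi_s\sum_k\vartheta_k^{(s)}\big[A_j(s,x_k^{(s)})-\mu_j(s,x_k^{(s)})\big]\le-\eta.\label{eq:slack}
\end{equation}
This forces $\eta\le\delta$.

\subsection{Queueing, Average Cost, and the Stochastic Problem}
The backlog vector starts at $\bv q(0)=\bv0$ and obeys
\begin{equation}
q_j(t+1)=\max[q_j(t)-\mu_j(t),0]+A_j(t).\label{eq:queue}
\end{equation}
In particular, each queue changes by at most $\delta$ per slot. The average cost and backlog of a policy $\Pi$ are
\begin{align*}
f^\Pi_{av}&=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E f(t),\\
\overline q^{\,\Pi}&=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E|\bv q(t)|.
\end{align*}
A policy is \emph{stable} if $\overline q^{\,\Pi}<\infty$. We let $f^*_{av}$ be the infimum of $f^\Pi_{av}$ over stable policies.

\section{QLA and the Dual Function}\label{sec:qla}
Fix $V\ge1$. For $\bv\gamma\succeq\bv0$ define
\begin{equation}
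g_s(\bv\gamma)=\inf_{x\in\mathcal X^{(s)}}\big\{Vf(s,x)+\bv\gamma^T[\bv A(s,x)-\bv\mu(s,x)]\big\}.\label{eq:gs}
\end{equation}
For fixed $\bv\gamma$ this is bounded in $s$. The \emph{dual function} is $g(\bv\gamma)=\sum_s\pi_sg_s(\bv\gamma)$.

\underline{\emph{QLA:}} In slot $t$, take an action that attains the infimum in (\ref{eq:gs}) for $s=S(t)$ and $\bv\gamma=\bv q(t)$.

As in \cite{HN}, such an action is assumed to exist. Ties may be broken by any rule that does not look into the future. We need only two upper bounds on $g$.

\begin{lemma}\label{lem:dual}
For every $\bv\gamma\succeq\bv0$,
\[
g(\bv\gamma)\le Vf^*_{av}\qquad\text{and}\qquad g(\bv\gamma)+\eta|\bv\gamma|\le V\delta.
\]
\end{lemma}
\begin{IEEEproof}
Run any stable policy $\Pi$. By (\ref{eq:queue}), $\bv A(t)-\bv\mu(t)\preceq\bv q(t+1)-\bv q(t)$, so (\ref{eq:gs}) gives
\[
\sum_{t=0}^{n-1}g_{S(t)}(\bv\gamma)\le V\sum_{t=0}^{n-1}f(t)+\bv\gamma^T\bv q(n).
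\]
By stability, $\E|\bv q(n)|$ is bounded along some sequence $n\to\infty$. Take expectations, divide by $n$, and apply (\ref{eq:ergodic}) along that sequence. This gives $g(\bv\gamma)\le Vf^\Pi_{av}$, and hence the first bound.

For the second, bound $g_s(\bv\gamma)$ by the value at $x_k^{(s)}$ in (\ref{eq:gs}), average with weights $\pi_s\vartheta_k^{(s)}$, and use (\ref{eq:slack}) and $f\le\delta$.
\end{IEEEproof}

\section{Performance of QLA under Markovian Dynamics}\label{sec:perf}
For a state $s_1$, define
\begin{align*}
\tau&=\min\{k\ge0:S(k)=s_1\},\\
T&=\min\{k\ge1:S(k)=s_1\}.
\end{align*}
Thus $\tau=0$ if $S(0)=s_1$, and $\tau=T$ otherwise. We make the same moment assumption as \cite{HN}.

\begin{assumption}\label{as:return}
The state $s_1$ can be chosen so that $\E_sT^2<\infty$ for all $s\in\mathcal S$.
\end{assumption}

Write $\Tb=\E_{s_1}T$ and $\overline{T_1^2}=\E_{s_1}T^2$, and put
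\[
C=\overline{T_1^2}+\Tb,\qquad D=\overline{T_1^2}-\Tb.
\]
The cycle formula for the stationary distribution \cite[Theorems 1.7.5--1.7.7]{Norris} says that $\pi_{s_1}=1/\Tb$ and, for bounded $\phi$,
\begin{equation}
\E_{s_1}\sum_{k=0}^{T-1}\phi(S(k))=\Tb\sum_s\pi_s\phi(s).\label{eq:cycle}
\end{equation}

\begin{thm}\label{thm:main}
Under (\ref{eq:slack}) and Assumption \ref{as:return}, from every initial state,
\begin{align}
f^{QLA}_{av}&\le f^*_{av}+\frac{CB^2}{2V\Tb},\label{eq:utility}\\
\overline q^{\,QLA}&\le\frac{V\delta}{\eta}+\frac{CB^2}{2\eta\Tb}+\frac{Dr\delta}{2\Tb}.\label{eq:backlog}
\end{align}
In particular, the bounds of \cite[Theorem 2]{HN} hold:
\begin{align*}
f^{QLA}_{av}&\le f^*_{av}+\frac{CB^2}{V\Tb},\\
\overline q^{\,QLA}&\le\frac{CB^2+\Tb V\delta}{\eta}+\frac{DB^2}{2}.
\end{align*}
\end{thm}

To see the last assertion, note that $0\le D\le C$ and $\eta\le\delta$ give $Dr\delta\le CB^2/\eta$. So the right side of (\ref{eq:backlog}) is at most $(CB^2+\Tb V\delta)/(\eta\Tb)$, and $\Tb\ge1$. The factor $1/2$ in (\ref{eq:utility}) is already implicit in the proof in \cite{HN}.

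The idea of the proof is to let the Lyapunov function pay in advance for every slot before the next visit to $s_1$. Then nothing is due except at those visits. At a visit, one whole excursion is paid for, and by (\ref{eq:cycle}) it weighs the states in the stationary proportions.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon\in\{0,\eta\}$. The first value will give the utility bound and the second the backlog bound. Define
\begin{align*}
c(t)&=Vf(t)+\epsilon|\bv q(t)|,&K&=B^2+\epsilon r\delta,\\
w(s,\bv\gamma)&=B^2+g_s(\bv\gamma)+\epsilon|\bv\gamma|,&M_\epsilon&=\sup_{\bv\gamma\succeq\bv0}\,[g(\bv\gamma)+\epsilon|\bv\gamma|].
\end{align*}
By Lemma \ref{lem:dual}, $M_\epsilon\le V\delta$ in both cases, and $M_0\le Vf^*_{av}$.

\medskip
(Part A: Two One-Slot Bounds) Squaring (\ref{eq:queue}) gives
\[
q_j(t+1)^2\le q_j(t)^2+2\delta^2+2q_j(t)[A_j(t)-\mu_j(t)].
\]
Halve this, sum over $j$ and add $c(t)$. Since QLA attains the infimum in (\ref{eq:gs}), we obtain the usual bound
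\begin{equation}
\tfrac12\|\bv q(t+1)\|^2+c(t)\le\tfrac12\|\bv q(t)\|^2+w(S(t),\bv q(t)).\label{eq:a}
\end{equation}
Next, on $\bv\gamma\succeq\bv0$ the function $w(s,\cdot)$ is an infimum of affine functions whose slopes in each coordinate have magnitude at most $\delta+\epsilon$. Each queue moves by at most $\delta$, and $r\delta(\delta+\epsilon)=K$. Hence
\begin{equation}
w(s,\bv q(t+1))\le w(s,\bv q(t))+K\quad\text{for all }s.\label{eq:b}
\end{equation}

\medskip
(Part B: The Lyapunov Function) Define
\begin{equation}
\Phi(s,\bv\gamma)=\tfrac12\|\bv\gamma\|^2+\E_s\sum_{k=0}^{\tau-1}\big[w(S(k),\bv\gamma)+kK\big].\label{eq:Phi}
\end{equation}
Here $\bv\gamma$ is held fixed, so the expectation involves only the chain. It converges absolutely by Assumption \ref{as:return}, as do the similar expectations below. Since $f\ge0$, we have $w(s,\bv\gamma)\ge B^2-B\|\bv\gamma\|$. Also $K\ge B^2$, so
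\begin{align*}
\Phi(s,\bv\gamma)&\ge\E_s\big[\tfrac12\|\bv\gamma\|^2-\tau B\|\bv\gamma\|+\tfrac12\tau(\tau+1)B^2\big]\\
&\ge\tfrac12\E_s\big(\|\bv\gamma\|-\tau B\big)^2\ge0.
\end{align*}

Write $\Phi_t=\Phi(S(t),\bv q(t))$, and let $\mathcal F_t$ be the history up to and including the action of slot $t$. It determines $s=S(t)$, $\bv\gamma=\bv q(t)$, $\bv\gamma'=\bv q(t+1)$ and $c(t)$. The shifted chain $(S(1),S(2),\ldots)$ first hits $s_1$ after $T-1$ steps, so the Markov property gives
\begin{multline*}
\E[\Phi_{t+1}\mid\mathcal F_t]=\tfrac12\|\bv\gamma'\|^2\\
+\E_s\sum_{k=1}^{T-1}\big[w(S(k),\bv\gamma')+(k-1)K\big].
\end{multline*}
Add $c(t)$ to both sides. By (\ref{eq:b}), the $k$th summand is at most $w(S(k),\bv\gamma)+kK$, and (\ref{eq:a}) supplies the term $k=0$. Thus
\begin{multline}
\E[\Phi_{t+1}\mid\mathcal F_t]+c(t)\\
\le\tfrac12\|\bv\gamma\|^2+\E_s\sum_{k=0}^{T-1}\big[w(S(k),\bv\gamma)+kK\big].\label{eq:step}
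\end{multline}
If $s\ne s_1$, then $T=\tau$ and the right side is exactly $\Phi_t$. If $s=s_1$, then $\Phi_t=\frac12\|\bv\gamma\|^2$, and by (\ref{eq:cycle}) the remaining term equals $\Tb\,[B^2+g(\bv\gamma)+\epsilon|\bv\gamma|]+KD/2$. As $2\Tb+D=C$, this is at most
\[
\Lambda=\Tb M_\epsilon+\tfrac12\big(CB^2+\epsilon r\delta D\big).
\]
We have proved the one-slot drift inequality
\begin{equation}
\E[\Phi_{t+1}\mid\mathcal F_t]+c(t)\le\Phi_t+\Lambda\,1\{S(t)=s_1\}.\label{eq:drift}
\end{equation}

\medskip
(Part C: Utility and Backlog) Since $\Phi_0$ is a finite constant and $c(t)\ge0$, (\ref{eq:drift}) shows by induction that every $\E\Phi_t$ is finite. Take expectations in (\ref{eq:drift}), sum over $t<n$ and drop $\E\Phi_n\ge0$:
\[
\sum_{t=0}^{n-1}\E c(t)\le\Phi_0+\Lambda\sum_{t=0}^{n-1}\Pr\{S(t)=s_1\}.
\]
Divide by $n$, and use (\ref{eq:ergodic}) and $\pi_{s_1}=1/\Tb$, to get
\begin{equation}
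\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E c(t)\le M_\epsilon+\frac{CB^2+\epsilon r\delta D}{2\Tb}.\label{eq:master}
\end{equation}
For $\epsilon=0$ we have $c(t)=Vf(t)$ and $M_0\le Vf^*_{av}$, which gives (\ref{eq:utility}). For $\epsilon=\eta$ we have $c(t)\ge\eta|\bv q(t)|$ and $M_\eta\le V\delta$, which gives (\ref{eq:backlog}).
\end{IEEEproof}

The proof also covers the Markov-modulated i.i.d.\ processes mentioned in \cite{HN}, where each slot carries extra randomness drawn independently given $S(t)$. One replaces $g_s$ by its mean over that randomness, and averages (\ref{eq:step}) over the draw in slot $t$. If the chain has one state, then $\Phi=\frac12\|\bv\gamma\|^2$, and (\ref{eq:drift}) is the classical drift inequality for i.i.d.\ networks.

\section*{Appendix A: Strong Duality as a Corollary}
In \cite{HN}, strong duality (Theorem 1 there) is proved first and then used to analyze QLA. Under the assumptions above, the order can be reversed.

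\begin{coro}
$\sup_{\bv\gamma\succeq\bv0}g(\bv\gamma)=Vf^*_{av}$.
\end{coro}
\begin{IEEEproof}
Substituting $V\bv\gamma$ for $\bv\gamma$ in (\ref{eq:gs}) shows that $m=V^{-1}\sup_{\bv\gamma\succeq\bv0}g(\bv\gamma)$ does not depend on $V$. Lemma \ref{lem:dual} gives $m\le f^*_{av}$. QLA is stable by (\ref{eq:backlog}), so (\ref{eq:master}) with $\epsilon=0$ gives
\[
f^*_{av}\le f^{QLA}_{av}\le m+\frac{CB^2}{2V\Tb}
\]
for every $V\ge1$. Now let $V\to\infty$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{GNT} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Foundations and Trends in Networking}, vol.~1, no.~1, 2006.
\bibitem{Neely-stab} M. J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.
\bibitem{HN} L. Huang and M. J. Neely, ``Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.
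\bibitem{Neely-book} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{BK} R. Buche and H. J. Kushner, ``Control of mobile communication systems with time-varying channels via stability methods,'' \emph{IEEE Trans. Automatic Control}, vol.~49, 2004.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{FF} G. Falin and A. Falin, ``Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals,'' \emph{TOP}, vol.~7, 1999.
\bibitem{GHH} I. Grosof, Y. Hong, and M. Harchol-Balter, ``Analysis of Markovian arrivals and service with applications to intermittent overload,'' arXiv:2405.04102, 2024.
\bibitem{HG} D. Hurtado-Lange and I. Grosof, ``Markov modulated JSQ in heavy traffic via the Poisson equation,'' arXiv:2603.00387, 2026.
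\bibitem{BS} Y. A. Biyikoglu and R. Srikant, ``Non-ergodic Markovian mirror descent with unbounded noise,'' arXiv:2610.34433, 2026.
\bibitem{GI} P. W. Glynn and A. Infanger, ``Solving Poisson's equation: Existence, uniqueness, martingale structure, and CLT,'' arXiv:2202.10404, 2022.
\bibitem{Norris} J. R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
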